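\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}

\title[The exact outlier threshold]{The exact outlier threshold for a weighted sample covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M_N=\frac1N\sum_{i=1}^Nw_iY_iY_i^\top$, where the $Y_i\in\R^p$ have i.i.d.\ standardized sub-Gaussian entries and $p/N\to\gamma$. The weight $w_i$ lies between two positive constants and is a function of $|\pi Y_i|^2$, for a projector $\pi$ of rank $k$. For Gaussian entries and fixed $k$, P\'ech\'e showed that outliers require $k\gamma<2$. In that setting we compute the exact threshold $\gamma_k$ below which some weight creates an outlier. It satisfies $1<k\gamma_k<2$ and $k\gamma_k\to1$. For Gaussian entries and $\gamma\ge\gamma_k$, even a weight depending on all the coordinates of $Y_i$ cannot put $k$ outliers in one gap, if it takes its values in the support of its limiting law. For skewed entries we show that an outlier can survive as $k\to\infty$. When the weight is a piecewise continuous function of $(|\pi Y_i|^2-k)/\sqrt k$, we again find the exact threshold. It depends on $\pi$ only through the limit of $k^{-1}\sum_j\pi_{jj}^2$.
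\end{abstract}
\maketitle

\section{Model and results}

When the weights of a sample covariance matrix do not depend on the samples, its spectrum is known to first order. The empirical spectral distribution solves the Marchenko--Pastur equation \cite{MP}, and the number of eigenvalues on each side of a gap of the support is explicit \cite{BS}. An outlier needs a separate cause, such as a low rank perturbation \cite{BBP}.

P\'ech\'e \cite{Peche} considers
\[
M_N=\frac1N\sum_{i=1}^Nw_iY_iY_i^\top
\]
with $w_i=g(|\pi Y_i|^2/k)$, where $\pi$ is an orthogonal projector of rank $k$ and $g$ is positive. The dependence between $w_i$ and $Y_i$ does not change the limiting distribution, but for fixed $k$ it can create outliers. It is shown in \cite{Peche} that this requires $k\gamma<2$ for Gaussian entries, and the condition $k\gamma<\E Y_{11}^4-1$ is given for symmetric entries. That paper also asks how a large rank, and the geometry of the range of $\pi$, affect the spectrum.

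We determine how far these conditions can be improved. For symmetric entries without atoms they are never sharp, and they are off by a factor tending to $2$. For skewed entries no condition of the form $k\gamma<C$ is necessary, and the geometry of $\pi$ decides whether an outlier can exist.

The closest earlier results concern Gaussian vectors, or Gaussian mixtures, with weights depending on a fixed number of linear forms. The top outliers are located in \cite{LuLi,MM,KZM}, and those in all the gaps in \cite{BGHJ}. For weights that may change sign, the optimal threshold for the top eigenvalue is found in \cite{MM,KZM}; see \cite{KMP} for matrix valued weights. Evaluated for the label $|\pi Y|^2$, the formula of \cite{KZM} reads $k\gamma=2$, but the optimal weight takes negative values. Outside the Gaussian case, the local laws of \cite{FMPW,MaM} assume that quadratic forms in the columns concentrate. As noted in \cite{Peche}, this fails for the columns $\sqrt{w_i}\,Y_i$.

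We work in the following setting, and write $(w,Y)$ for $(w_1,Y_1)$.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item The entries of $Y_1,\dots,Y_N\in\R^p$ are i.i.d. Their law is fixed and sub-Gaussian, with first four moments $0,1,\beta_3,\beta_4$.
\item $\gamma_N:=p/N\to\gamma\in(0,\infty)$.
\item $w_i=\phi_N(Y_i)$ for a deterministic Borel function $\phi_N$. The law of $w$ converges weakly to a law $H$ with compact support $S\subset(0,\infty)$, and $w\in S$ almost surely.
\end{enumerate}
\end{assumption}

Only the requirement $w\in S$ is added to Assumption 2 of \cite{Peche}. It excludes rare large weights, which push eigenvalues out of the support for every $\gamma$, even if they are independent of the samples. By \cite{Peche}, the spectral distribution of $M_N$ converges in probability to the law $\mu$ whose Stieltjes transform $m=m(z)$ solves
\begin{equation}\label{eq:MP}
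z=-\frac1m+\int\frac{t\,dH(t)}{1+\gamma tm}.
\end{equation}

Let $\cN(I)$ be the number of eigenvalues of $M_N$ in $I$. A \emph{gap} is a connected component of $(0,\infty)\setminus\supp\mu$. It is \emph{empty} if, for each compact interval $I$ inside it, almost surely $\cN(I)=0$ for large $N$. A point $x_0$ of a gap is an \emph{outlier of multiplicity} $j\ge1$ if, for each small $\epsilon>0$, almost surely $\cN([x_0-\epsilon,x_0+\epsilon])=j$ for large $N$.

A class of weights has \emph{threshold} $\Gamma$ if for each $\gamma<\Gamma$ some weight in the class has an outlier, while for $\gamma\ge\Gamma$ all gaps are empty for every weight in the class. The \emph{upper} and \emph{lower} thresholds are defined in the same way, using only the gap to the right, respectively to the left, of $\supp\mu$.

We call \emph{profile} a random variable $s\ge0$ with mean $1$ and finite variance. For a profile we set $\Gamma_+(s)=\E(s-1)_+^2$, $\Gamma_-(s)=\E(1-s)_+^2$ and
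\begin{equation}\label{eq:Gamma}
\Gamma(s)=\max\left\{\Gamma_-(s),\ \min_{0<t\le1/2}\Big[\frac{\Gamma_+(s)}{4t(1-t)}+\E\Big(1-\frac st\Big)_+\Big]\right\}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Assume items (1) and (2) of Assumption \ref{ass:main}, with symmetric entries without atoms. Let $k$ be fixed, let $\pi$ project on the first $k$ coordinates, and put $s_k=|\pi Y|^2/k$. Consider the weights $w=g(s_k)$, where $g$ is Borel with values in a compact subset of $(0,\infty)$.

This class has threshold $\Gamma(s_k)$, upper threshold $\Gamma_+(s_k)$ and lower threshold $\Gamma_-(s_k)$. Below each of them, a step function $g$ produces the corresponding outlier, with multiplicity $k$. Moreover
\[
k\Gamma(s_k)<\beta_4-1\quad\text{for all }k,\qquad\lim_{k\to\infty}k\Gamma(s_k)=\frac{\beta_4-1}2 .
\]
\end{theorem}

In the Gaussian case we write $\gamma_k=\Gamma(\chi_k^2/k)$. Then $k\gamma_k\to1$, and we shall see that
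\begin{equation}\label{eq:gauss}
\Gamma_-(s_k)<\frac1k<\Gamma_+(s_k)=\frac2k\,\Prob(\chi^2_{k+2}>k)<\gamma_k<\frac2k .
\end{equation}

\begin{remark}
The thresholds $\Gamma_\pm$ come from the Cauchy--Schwarz argument of \cite{MM,Peche}, with a sign constraint. By \eqref{eq:gauss}, the true threshold is larger than both. For $\Gamma_+(s_k)\le\gamma<\gamma_k$, outliers can occur, but only between two components of $\supp\mu$. For $k=1$ this range is approximately $[1.60,1.96)$.
\end{remark}

For Gaussian entries, the weights of \cite{Peche} turn out to be extremal among all weights.

\begin{theorem}\label{thm:all}
Let Assumption \ref{ass:main} hold and let $I$ be a compact interval in a gap. Almost surely, $\cN(I)<\max(2,\beta_4-1)/\gamma$ for large $N$. If the entries are Gaussian and $\gamma\ge\gamma_k$, then almost surely $\cN(I)\le k-1$ for large $N$.
\end{theorem}

Thus, for Gaussian entries, the largest number of outliers that such a weight can put in one gap is exactly the largest $k$ with $\gamma<\gamma_k$, or zero if there is none. This number is equivalent to $1/\gamma$ as $\gamma\to0$.

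\medskip
We next let the rank grow, and allow any subspace.

\begin{assumption}\label{ass:large}
Items (1) and (2) of Assumption \ref{ass:main} hold. The deterministic projector $\pi$ has rank $k\to\infty$, and
\[
\frac1k\sum_{j=1}^p\pi_{jj}^2\to\omega,\qquad\sigma^2:=2+(\beta_4-3)\omega>0,\qquad w=g\Big(\frac{|\pi Y|^2-k}{\sigma\sqrt k}\Big).
\]
The function $g$ is fixed and takes values in a compact subset of $(0,\infty)$. It has finitely many discontinuities, and is left or right continuous at each of them.
\end{assumption}

The condition $\sigma>0$ fails only for $\pm1$ entries with $\omega=1$. Let $\xi$ be a standard Gaussian variable, let $e_N$ be the unit vector in the direction of $(\pi_{11},\dots,\pi_{pp})$, and set
\[
\rho^2=\frac{\beta_3^2\,\omega}{2+(\beta_4-3)\omega}\in[0,1],\qquad s_\rho=1+\rho^2(\xi^2-1).
\]
We also write $c_*=2\Prob(\chi_3^2>1)\approx1.60$.

\begin{theorem}\label{thm:large}
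Under Assumption \ref{ass:large}, Assumption \ref{ass:main} holds with $H$ the law of $g(\xi)$. For $x$ in a gap, let
\[
\psi(x)=\E\Big[\frac{s_\rho\,g(\xi)}{1+\gamma m(x)g(\xi)}\Big]-x .
\]
\begin{enumerate}
\item[(i)] Each gap contains at most one zero of $\psi$. A compact interval of a gap without a zero almost surely contains no eigenvalue for large $N$. A zero $x_0$ is an outlier of multiplicity one, and its unit eigenvector $\hat u_N$ satisfies $\langle\hat u_N,e_N\rangle^2\to1/|\psi'(x_0)|>0$ almost surely.
\item[(ii)] This class of weights has threshold $\Gamma(s_\rho)$, upper threshold $c_*\rho^4$ and lower threshold $(2-c_*)\rho^4$. The threshold is positive if and only if $\beta_3\omega\ne0$, and equals $c_*\rho^4$ when $\rho^2\le1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bulk depends neither on the rank nor on the position of the subspace, but the outlier depends on both. A coordinate projector has $\omega=1$, whereas a projector with constant diagonal has $\omega=\lim k/p$. For centered exponential entries the threshold is $c_*(2\omega/(1+3\omega))^2$. It is about $0.40$ for a coordinate projector, and $0$ for a projector with constant diagonal and rank $o(p)$.
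\end{remark}

\begin{corollary}\label{cor:skew}
Assume items (1) and (2) of Assumption \ref{ass:main}, with $\beta_3\ne0$.
\begin{enumerate}
\item[(a)] Let Assumption \ref{ass:large} hold with $\omega>0$ and $g=a\one_{(-\infty,c]}+b\one_{(c,\infty)}$, $a\ne b$. If $c=0$, all gaps are empty. If $c\neq0$, there is an outlier for all small enough $\gamma$.
\item[(b)] Let $\gamma<c_*\beta_3^4/(\beta_4-1)^2$, and let $\pi$ project on the first $k$ coordinates. For every large enough fixed $k$, there are a positive step function of $|\pi Y|^2$ and a compact interval $I$ in a gap such that, with this weight, almost surely $\cN(I)=1$ for large $N$.
\end{enumerate}
\end{corollary}

The jump in \cite{Peche} sits at $c=0$, the only position where a two-valued weight of this form cannot see the skewness. With $\pi=\Id$, part (a) shows that downweighting the samples of largest norm can create a spurious direction, correlated with $(1,\dots,1)$, in data with independent coordinates. Part (b) shows that symmetry cannot be dropped from the condition $k\gamma<\beta_4-1$.

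\medskip
These results rest on an extension of the exact separation theorem of \cite{BS} to weights that depend on the samples. Let $n_+(A)$ be the number of positive eigenvalues of $A$, and $\|A\|$ its operator norm. For $x$ in a gap, define the deterministic $p\times p$ matrix
\[
K_N(x)=\E\Big[\frac{w}{1+\gamma m(x)w}\,YY^\top\Big]-x\,\Id .
\]

\begin{theorem}\label{thm:sep}
Let Assumption \ref{ass:main} hold. Let $(x_N)$ be a deterministic sequence in a compact interval of a gap, with $\limsup\|K_N(x_N)^{-1}\|<\infty$. Then almost surely, for large $N$, the matrix $M_N-x_N$ is invertible and
\[
n_+(M_N-x_N)=n_+(K_N(x_N))+\#\{i\le N:\ 1+\gamma m(x_N)w_i<0\}.
\]
Moreover, for deterministic unit vectors $u_N$, almost surely
\[
u_N^\top\big[(M_N-x_N)^{-1}-K_N(x_N)^{-1}\big]u_N\to0 .
\]
\end{theorem}

Sections \ref{sec:fixed} and \ref{sec:large} deduce the thresholds from Theorem \ref{thm:sep}. That theorem is proved in Section \ref{sec:sep}, which uses only the two standard facts recalled at the start of Section \ref{sec:fixed}.

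\section{Proof of Theorems \ref{thm:fixed} and \ref{thm:all}}\label{sec:fixed}

Let $z(m)$ denote the right side of \eqref{eq:MP}. The first fact is the description of the support given in \cite[Section 4]{SC}.

\smallskip
\noindent(SC) \emph{A real $x$ lies outside $\supp\mu$ if and only if $x=z(m)$ for a real $m\ne0$ such that $1+\gamma tm\ne0$ for all $t\in S$ and $z'(m)>0$. In that case $m=m(x)$.}
\smallskip

The second is the Hanson--Wright inequality \cite{RV}, in moment form. For a deterministic matrix $B$ and $d\ge1$,
\begin{equation}\label{eq:HW}
\|Y^\top BY-\tr B\|_{L^d}\le C_d\|B\|_{\HS}.
\end{equation}
By duality it gives, for any square integrable random variable $F$,
\begin{equation}\label{eq:HS}
\|\E[F\,(YY^\top-\Id)]\|_{\HS}\le C_2\|F\|_{L^2}.
\end{equation}

For $x$ in a gap and $t\in S$, put $v_x(t)=\gamma m(x)t/(1+\gamma m(x)t)$. The condition $z'(m(x))>0$ reads
\begin{equation}\label{eq:gap}
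\int v_x^2\,dH<\gamma .
\end{equation}
If $m(x)>0$, which is the case to the left of $\supp\mu$, then $v_x$ takes its values in $(0,1)$. If $m(x)<0$, it takes them outside $[0,1]$. By (SC), the signs of $m(x)$ and of $1+\gamma m(x)t$ are constant along a gap. Letting $x\to\infty$, we see that $v_x<0$ to the right of $\supp\mu$.

By \eqref{eq:MP}, uniformly on compact intervals of a gap,
\begin{equation}\label{eq:K}
m(x)K_N(x)=(1+o(1))\Id+\gamma^{-1}\E[v_x(w)(YY^\top-\Id)].
\end{equation}
Finally, suppose that $x_N<x_N'$ lie in the same gap and both satisfy the hypothesis of Theorem \ref{thm:sep}. Then almost surely, for large $N$,
\begin{equation}\label{eq:count}
\cN([x_N,x_N'])=n_+(K_N(x_N))-n_+(K_N(x_N')).
\end{equation}

\begin{lemma}\label{lem:profile}
Let Assumption \ref{ass:main} hold. Suppose that there are projectors $\Pi_N$ of fixed rank $j$, a variable $W$ of law $H$ and a profile $s$ such that, for every continuous $F$ on $S$,
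\begin{equation}\label{eq:profile}
\big\|\E[F(w)(YY^\top-\Id)]-\E[F(W)(s-1)]\,\Pi_N\big\|\to0 .
\end{equation}
Put $\psi(x)=\E[sW/(1+\gamma m(x)W)]-x$. Then $\psi'\le-1$ on each gap, and every zero of $\psi$ is an outlier of multiplicity $j$. A compact interval of a gap without a zero almost surely contains no eigenvalue for large $N$. Moreover
\begin{equation}\label{eq:zero}
\psi(x)=0\iff\E[v_x(W)(1-s)]=\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\psi'$ follows from $m'>0$ and $s\ge0$. By \eqref{eq:MP}, $m\psi=1-\gamma^{-1}\E[v_x(W)(1-s)]$, which gives \eqref{eq:zero}. By \eqref{eq:K} and \eqref{eq:profile}, in operator norm,
\begin{equation}\label{eq:Klim}
K_N(x)=m(x)^{-1}(\Id-\Pi_N)+\psi(x)\Pi_N+o(1).
\end{equation}
Hence \eqref{eq:count} applies to any compact interval of a gap whose endpoints are not zeros of $\psi$. It gives $j$ eigenvalues if $\psi$ changes sign on the interval, and none otherwise.
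\end{proof}

The existence of an outlier is now a question about $v=v_x(W)$, subject to \eqref{eq:gap} and \eqref{eq:zero}. The next two lemmas answer it. We denote by $\Phi(t)$ the expression in square brackets in \eqref{eq:Gamma}.

\begin{lemma}\label{lem:upper}
Let $s$ be a profile and let $v$ be a random variable with $\E v^2<\gamma\le\E[v(1-s)]$. If $v\le0$ a.s., then $\gamma<\Gamma_+(s)$. If $v\ge0$ a.s., then $\gamma<\Gamma_-(s)$. If $v\notin(0,1)$ a.s., then $\gamma<\min\Phi$.
\end{lemma}

\begin{proof}
If $v\le0$, then $\gamma\le\E[|v|(s-1)_+]\le(\Gamma_+\E v^2)^{1/2}$, so that $\gamma<\Gamma_+$. The case $v\ge0$ is the same.

For $0<t\le1/2$, $s\ge0$ and $v\notin(0,1)$, we claim that
\[
v(1-s)-(1-t)v^2\le\frac{(s-1)_+^2}{4(1-t)}+(t-s)_+ .
\]
For $v\le0$, this follows by maximizing a quadratic polynomial. On $v\ge1$ the left side is nonincreasing in $v$, and it equals $t-s$ at $v=1$. Taking expectations,
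\[
t\gamma<\E[v(1-s)]-(1-t)\E v^2\le t\,\Phi(t).
\]
The hypothesis forces $s$ to be nonconstant, so $\Gamma_+>0$ and $\Phi(0^+)=\infty$. The minimum of $\Phi$ is therefore attained, and it exceeds $\gamma$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $s$ be a profile without atoms and let $\gamma<\Gamma(s)$. There is a positive step function $g$, with finitely many steps, such that for $W=g(s)$ the function $\psi$ has a zero in a gap. The zero can be placed to the right of $\supp\mu$ if $\gamma<\Gamma_+(s)$, and to the left if $\gamma<\Gamma_-(s)$.
\end{lemma}

\begin{proof}
We first construct a step function $v$ of $s$, with all values in $(0,1)$ or all values outside $[0,1]$, such that
\begin{equation}\label{eq:target}
\E v^2<\gamma=\E[v(1-s)].
\end{equation}

If $\gamma<\Gamma_+$, then $-(\gamma/\Gamma_+)(s-1)_+$ satisfies \eqref{eq:target}. Approximate it in $L^2$ by strictly negative step functions, and multiply these by constants tending to $1$ to restore the equality. If $\gamma<\Gamma_-$, do the same with $(\gamma/\Gamma_-)(1-s)_+$ and step functions with values in $(0,\gamma/\Gamma_-]$.

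It remains to treat $\Gamma_+\le\gamma<\min\Phi$. As $t$ goes from $0$ to $1/2$, the number $1/(2(1-t))$ goes from $1/2$ to $1$. By continuity there is $t\in(0,1/2]$ such that
\[
\E[s\one_{s<t}]=\theta(1-\theta)\Gamma_+,\qquad\text{where }\theta=\frac1{2(1-t)} .
\]
For $0\le r\le t$, let $V_r=-\theta(s-1)_++\one_{s<r}$. Then
\begin{align*}
\E[V_r(1-s)]&=\theta\Gamma_++\E[(1-s)\one_{s<r}],\\
\E[V_r(1-s)]-\E V_r^2&=\E[s\one_{r\le s<t}].
\end{align*}
The first quantity is continuous in $r$. At $r=0$ it equals $\theta\Gamma_+\le\gamma$. At $r=t$ it equals $\Phi(t)>\gamma$, because
\[
\Phi(t)-\E[V_t(1-s)]=\frac{\theta\Gamma_+}{t}\Big(\frac{1-2t}2-(1-\theta)(1-t)\Big)=0 .
\]
So it equals $\gamma$ for some $r$ with $\Prob(r\le s<t)>0$, and this $V_r$ satisfies \eqref{eq:target}. Replace $V_r$ by $1+\epsilon$ on $\{s<r\}$, and by a strictly negative step function close to it on $\{s\ge r\}$. The contribution of $\{s\ge r\}$ to $\E[v(1-s)]$ is close to $\theta\Gamma_+>0$. Multiplying that part by a constant close to $1$ thus restores \eqref{eq:target}.

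Now set $g=|v/(1-v)|$. Take $m=1/\gamma$ if $v\in(0,1)$, and $m=-1/\gamma$ otherwise. Then $1+\gamma mg=1/(1-v)\ne0$ and $v=\gamma mg/(1+\gamma mg)$. By \eqref{eq:target} and (SC), the point
\[
x_0=z(m)=\frac{\E v-\gamma}{\gamma m}
\]
lies outside $\supp\mu$. It is positive: in the first case $\E v-\gamma=\E[vs]>0$, and in the second $\E v\le\E v^2<\gamma$. By \eqref{eq:zero}, $\psi(x_0)=0$.

If $v<0$ or $v\in(0,1)$, then $1+\gamma m'g$ stays positive and $|\gamma m'g/(1+\gamma m'g)|$ decreases as $m'$ moves from $m$ to $0$. So (SC) applies to all these $m'$. It shows that $[x_0,\infty)$, respectively $(-\infty,x_0]$, does not meet $\supp\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed} and of \eqref{eq:gauss}]
The weight is invariant under sign changes of the coordinates, and under permutations of the first $k$. Hence the left side of \eqref{eq:profile} vanishes for $\Pi_N=\pi$, $W=w$ and $s=s_k$. The three thresholds follow from Lemmas \ref{lem:profile}, \ref{lem:upper} and \ref{lem:lower}, together with \eqref{eq:gap} and the ranges of $v_x$ found above.

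We have $\Gamma_++\Gamma_-=\Var s_k=(\beta_4-1)/k$, and both terms are positive. Since $(1-2s)_+<(1-s)^2$ for $0<s<1$,
\begin{equation}\label{eq:sandwich}
\Gamma_+\le\min\Phi\le\Phi(1/2)=\Gamma_++\E(1-2s_k)_+<\Gamma_++\Gamma_- .
\end{equation}
Thus $k\Gamma(s_k)<\beta_4-1$. The variables $\sqrt k(s_k-1)$ are bounded in $L^4$ and asymptotically Gaussian. Hence $k\Gamma_\pm\to(\beta_4-1)/2$ and $\Prob(s_k<1/2)=O(k^{-2})$, and \eqref{eq:sandwich} gives the limit.

In the Gaussian case $\Prob(s_k<1/2)>0$, so the first inequality in \eqref{eq:sandwich} is strict. Integration by parts gives $\E[(s_k-1)F(s_k)]=\frac2k\E[s_kF'(s_k)]$ for Lipschitz $F$. With $F(s)=(s-1)_+$ we get $\Gamma_+=\frac2k\Prob(\chi_{k+2}^2>k)$. The density $f(x)\propto x^{k/2}e^{-x/2}$ of $\chi^2_{k+2}$ satisfies $f(k+u)>f(k-u)$ for $0<u<k$. So this probability exceeds $1/2$, and $\Gamma_-=2/k-\Gamma_+<1/k$.
\end{proof}

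\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $I'$ be a compact interval of the gap containing $I$ in its interior. We first find points of $I'$, on either side of $I$, where $K_N^{-1}$ is bounded.

Let $\kappa_1(x)\ge\dots\ge\kappa_p(x)$ be the eigenvalues of $K_N(x)$, and choose $c>0$ with $|1/m|\ge3c$ on $I'$. By \eqref{eq:HS} and \eqref{eq:K}, there is an integer $R$ such that, for large $N$ and all $x\in I'$, at most $R$ eigenvalues are farther than $2c$ from $1/m(x)$. So $|\kappa_l(x)|<c$ is possible only for the first $R$ indices if $m<0$, and only for the last $R$ if $m>0$.

Since $m'>0$, we have $K_N'(x)\preceq-\Id$, so each $\kappa_l$ decreases at rate at least $1$. Take $R+1$ points of $I'$ to the left of $I$, with spacing $2\eta<c$. For each $l$, the inequality $|\kappa_l|<\eta$ holds at no more than one of them. Hence one of these points, $x_N$, satisfies $\|K_N(x_N)^{-1}\|\le1/\eta$. Choose $x_N'$ to the right of $I$ in the same way. By \eqref{eq:count}, almost surely for large $N$,
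\[
\cN(I)\le j_N:=n_+(K_N(x_N))-n_+(K_N(x_N')).
\]

Suppose that $j_N\ge j\ge1$. Put $x=x_N$ if $m<0$, and $x=x_N'$ if $m>0$. Then $m(x)K_N(x)$ has $j$ eigenvalues that are at most $-\eta|m(x)|$. Let $P$ project on $j$ corresponding eigenvectors, and put $s=|PY|^2/j$ and $v=v_x(w)$. Take the trace of \eqref{eq:K} against $P$, and use \eqref{eq:gap}. For large $N$ we obtain
\[
\E v^2<\gamma\le\E[v(1-s)] .
\]
By Cauchy--Schwarz,
\[
\gamma<\Var s=\frac{2j+(\beta_4-3)\sum_lP_{ll}^2}{j^2}\le\frac{\max(2,\beta_4-1)}j .
\]
With $j=j_N$ this is the first claim. For Gaussian entries $s$ has the law of $\chi_j^2/j$, and Lemma \ref{lem:upper} gives $\gamma<\gamma_j$. So $\gamma\ge\gamma_k$ excludes $j_N\ge k$.
\end{proof}

\section{The case of a growing rank}\label{sec:large}

Put $\xi_N=(|\pi Y|^2-k)/(\sigma\sqrt k)$ and $\rho=\beta_3\sqrt\omega/\sigma$. Expanding the products, we find that uniformly in unit vectors $u$,
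\begin{equation}\label{eq:cov}
\Var\xi_N\to1,\qquad\E[\xi_N\langle u,Y\rangle]=\frac{\beta_3}{\sigma\sqrt k}\sum_j\pi_{jj}u_j=\rho\langle u,e_N\rangle+o(1).
\end{equation}
In particular $\rho^2\le1$. This correlation between a quadratic and a linear form is classical, see for instance \cite{KP}. We need the accompanying central limit theorem without any condition on row sums, so we include a proof.

\begin{lemma}\label{lem:clt}
Let $A=A_N$ be symmetric matrices and $b=b_N$ vectors, with $\|A\|_{\HS}+|b|=O(1)$ and $\|A\|+\max_j|b_j|\to0$. Put $Q=Y^\top AY-\tr A+\langle b,Y\rangle$. If $\Var Q$ converges, then $Q$ converges in law to a centered Gaussian variable with the limiting variance.
\end{lemma}

\begin{proof}
Let $T$ be the strictly lower triangular part of $2A$. We first check that $\|T\|\to0$. The squared norms of its rows tend to $0$ uniformly and have a bounded sum. Given $R$, for large $N$ we can thus split the indices into at most $R$ consecutive blocks, each with total squared row norm $O(1/R)$. The block diagonal part of $T$ has norm $O(R^{-1/2})$, and the rest is a sum of at most $R$ submatrices of $2A$. So $\|T\|\le CR^{-1/2}+2R\|A\|$, which proves the claim.

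Write $Y=(X_1,\dots,X_p)$ and $\eta=TY$. Then $Q$ is the sum of the martingale differences $D_j=A_{jj}(X_j^2-1)+(b_j+\eta_j)X_j$, and
\[
\sum_j\E D_j^4\le C\sum_j\Big(b_j^4+\Big(\sum_lA_{jl}^2\Big)^2\Big)\to0 .
\]
The sum of their conditional variances equals a deterministic term plus $2\langle c,\eta\rangle+|\eta|^2$, where $c_j=b_j+\beta_3A_{jj}$. By \eqref{eq:HW}, the variance of this sum is at most $C\|T\|^2(|c|^2+\|T\|_{\HS}^2)\to0$. The martingale central limit theorem \cite[Corollary 3.1]{HH} concludes.
\end{proof}

\begin{lemma}\label{lem:rankone}
Let $\pi$ be as in Assumption \ref{ass:large}, with any $p\ge k$. If $F:\R\to\R$ is bounded with finitely many discontinuities, then
\[
\big\|\E[F(\xi_N)(YY^\top-\Id)]-\rho^2\,\E[F(\xi)(\xi^2-1)]\,e_Ne_N^\top\big\|\to0 .
\]
\end{lemma}

\begin{proof}
It suffices to test this symmetric matrix on an arbitrary sequence of unit vectors $u$. The set $\Lambda=\{j:|u_j|>k^{-1/4}\}$ has at most $\sqrt k$ elements. Let $u'$ and $\pi'$ be obtained from $u$ and $\pi$ by setting to zero the entries, rows and columns indexed by $\Lambda$. Put $\xi_N'=(Y^\top\pi'Y-\tr\pi')/(\sigma\sqrt k)$. The rows of $\pi$ have norm at most $1$, so $\|\pi-\pi'\|_{\HS}^2\le2\sqrt k$, and $\xi_N-\xi'_N\to0$ in $L^2$.

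The variable $\langle u-u',Y\rangle$ is centered and independent of $(\xi_N',\langle u',Y\rangle)$. Therefore $\E[\xi_N'\langle u',Y\rangle]=\E[\xi_N\langle u,Y\rangle]+o(1)$, and
\begin{equation}\label{eq:drop}
\E[F(\xi_N')(\langle u,Y\rangle^2-1)]=\E[F(\xi_N')(\langle u',Y\rangle^2-|u'|^2)].
\end{equation}

Passing to a subsequence, assume that $|u'|$ converges and that $\langle u,e_N\rangle\to\alpha$. Apply Lemma \ref{lem:clt} to linear combinations, and use \eqref{eq:cov}. It follows that $(\xi_N,\xi_N',\langle u',Y\rangle)$ converges in law to a centered Gaussian vector $(\xi,\xi,Z)$ with $\E[\xi Z]=\rho\alpha$.

Now $F$ is almost surely continuous at $\xi$, and the squared linear forms are bounded in $L^2$. So we may replace $\xi'_N$ by $\xi_N$ on the left of \eqref{eq:drop}, up to $o(1)$, and pass to the limit on the right. The limit is
\[
\E[F(\xi)(Z^2-\E Z^2)]=\rho^2\alpha^2\,\E[F(\xi)(\xi^2-1)].\qedhere
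\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By Lemma \ref{lem:clt}, $w$ converges in law to $g(\xi)$. By one-sided continuity, every value of $g$ lies in the support of this law. So Assumption \ref{ass:main} holds. Lemma \ref{lem:rankone} gives \eqref{eq:profile} with $\Pi_N=e_Ne_N^\top$, $W=g(\xi)$ and $s=s_\rho$. The statements on eigenvalues in (i) follow from Lemma \ref{lem:profile}.

Let $\lambda_N\to x_0$ be the outlying eigenvalue. There is $c>0$ such that, almost surely for large $N$, all other eigenvalues are at distance at least $2c$ from $x_0$. For $0<|x-x_0|<c$ we then have
\[
\Big|e_N^\top(M_N-x)^{-1}e_N-\frac{\langle\hat u_N,e_N\rangle^2}{\lambda_N-x}\Big|\le\frac1c .
\]
By Theorem \ref{thm:sep} and \eqref{eq:Klim}, the first term tends to $1/\psi(x)$. Multiply by $|\lambda_N-x|$, let $N\to\infty$, and then let $x\to x_0$ along a sequence. This gives $\langle\hat u_N,e_N\rangle^2\to-1/\psi'(x_0)$.

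If $\rho=0$, then \eqref{eq:zero} has no solution and all three thresholds are $0$. If $\rho\ne0$, then $s_\rho$ has no atoms, and a step function of $s_\rho$ is a step function of $\xi$. The latter can be made right continuous by changing it at finitely many points. By Lemmas \ref{lem:upper} and \ref{lem:lower}, the thresholds are $\Gamma(s_\rho)$ and $\Gamma_\pm(s_\rho)=\rho^4\Gamma_\pm(\xi^2)$. Here $\Gamma_+(\xi^2)=c_*>1$ by \eqref{eq:gauss}, and $\Gamma_-(\xi^2)=2-c_*$. If $\rho^2\le1/2$, then $s_\rho\ge1/2$, so that $\min\Phi=\Gamma_+(s_\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:skew}]
(a) We have $\E[(\xi^2-1)\one_{\xi>c}]=ce^{-c^2/2}/\sqrt{2\pi}$. If $c=0$, the expectation in \eqref{eq:zero} vanishes, so $\psi$ has no zero. If $c\ne0$, then $\Delta:=\E[g(\xi)(s_\rho-1)]\ne0$. In terms of $m$, equation \eqref{eq:zero} reads
\[
1+\E\Big[\frac{m\,g(\xi)(s_\rho-1)}{1+\gamma mg(\xi)}\Big]=0 .
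\]
At $\gamma=0$ it has the simple root $m=-1/\Delta$, where $z'(m)=\Delta^2>0$ and $z(m)=\E[s_\rho g(\xi)]>0$. The root and these inequalities persist for small $\gamma$, and (SC) places $z(m)$ in a gap.

(b) Here $\omega=1$ and $\rho^2=\beta_3^2/(\beta_4-1)$. Take the step function $g$ and the zero $x_0$ constructed above, and $x_1<x_0<x_2$ in the same gap. For fixed $k$, use the weight $g(\xi_N)$. Its law $H_k$ does not depend on $N$, is carried by $S$, and tends to $H$ as $k\to\infty$. Let $z_k$ be the right side of \eqref{eq:MP} for $H_k$. For large $k$ we have $z_k>0$ and $z_k'>0$ on $[m(x_1),m(x_2)]$, so the image $I$ of this interval under $z_k$ lies in a gap for $H_k$.

By Lemma \ref{lem:rankone}, the matrices $K_N$ at the endpoints of $I$ are given by \eqref{eq:Klim} at $x_1$ and $x_2$, with an error tending to $0$ as $k\to\infty$, uniformly in $p\geq k$. Since $\psi(x_1)>0>\psi(x_2)$, formula \eqref{eq:count} gives $\cN(I)=1$.
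\end{proof}

\section{Exact separation}\label{sec:sep}

To prove Theorem \ref{thm:sep}, we move from $K_N(x_N)$ to $M_N-x_N$ by inserting the samples one at a time, along a path on which the inverse is almost a martingale. Controlling a resolvent through rank one updates is the idea of the barrier method \cite{BSS,CT}. The path is a discrete version of the method of characteristics, as used in \cite{SW}.

\subsection{The interpolation}

Let $z_N(m)=-1/m+\E[w/(1+\gamma_Nmw)]$. Since $w\in S$, the functions $z_N$ and $z'_N$ converge to $z$ and $z'$, uniformly on the image under $m(\cdot)$ of any compact interval of the gap. As in \cite{Peche}, it follows that there are reals $m_N=m(x_N)+o(1)$ with $z_N(m_N)=x_N$. Put
\[
h=\frac w{1+\gamma_Nm_Nw},\qquad K=\E[hYY^\top]-x_N\Id,\qquad J=\frac1N\E[hYY^\top].
\]
Then $\|K-K_N(x_N)\|\to0$, so it suffices to prove the theorem with $K$ and $\gamma_Nm_N$ in place of $K_N(x_N)$ and $\gamma m(x_N)$. There is $\delta>0$ such that, for large $N$, we have $\delta\le|m_N|\le1/\delta$ and
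\begin{equation}\label{eq:delta}
|1+\gamma_Nm_Nw|\ge\delta,\qquad\gamma_Nm_N^2\,\E h^2\le1-\delta,\qquad\|K^{-1}\|\le1/\delta .
\end{equation}
The middle inequality comes from $z'>0$. From now on $N$ is large, and constants are deterministic and independent of $N$.

We have $|h|\le C$ and $\|J\|\le C/N$. Also $K-m_N^{-1}\Id=\E[h(YY^\top-\Id)]$, so \eqref{eq:HS} and \eqref{eq:delta} give $\|K^{-1}-m_N\Id\|_{\HS}\le C$. Hence
\begin{equation}\label{eq:init}
N^{-1}\tr K^{-r}=\gamma_Nm_N^r+O(N^{-1/2}),\qquad r=1,2 .
\end{equation}
Let $y_i=Y_i/\sqrt N$ and
\[
A_n=K+\sum_{i\le n}(w_iy_iy_i^\top-J),\qquad\text{so that}\quad A_0=K,\quad A_N=M_N-x_N .
\]

We now define symmetric matrices $G_n$, which will equal $A_n^{-1}$ with high probability. For a symmetric $G$, put $\varepsilon(G)=N^{-1}\tr G-\gamma_Nm_N$ and $\nu_r(G)=N^{-1}\tr|G|^r$. Call $G$ \emph{regular} if
\[
\|G\|\le L:=N^{1/10},\qquad|\varepsilon(G)|\le N^{-1/4},\qquad\nu_2(G)\le3\gamma_Nm_N^2/\delta .
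\]
The matrix $G_0=K^{-1}$ is regular. Suppose that $n<N$ and that $G=G_n$ is regular, and write $y,w,h$ for the variables of sample $n+1$. Set
\[
\tilde G=(\Id-GJ)^{-1}G,\qquad q_j=y^\top\tilde G^jy .
\]
Call the step \emph{good} if $|q_1-N^{-1}\tr G|\le N^{-1/3}$. Put $\hat h=w/(1+wq_1)$ if it is good, and $\hat h=h$ otherwise. Define
\[
G_{n+1}=\tilde G-\hat h\,\tilde Gyy^\top\tilde G .
\]
We stop at the first time $\tau$ such that $\tau=N$ or $G_\tau$ is not regular.

On a good step $|q_1-\gamma_Nm_N|\le2N^{-1/4}$. By \eqref{eq:delta}, $1+wq_1$ then has the sign of $1+\gamma_Nm_Nw$ and modulus at least $\delta/2$. By the Sherman--Morrison formula, $G_n=A_n^{-1}$ as long as all steps have been good. On every step, good or not,
\begin{equation}\label{eq:hhat}
|\hat h-h|\le C(|\varepsilon(G)|+N^{-1/3})\le CN^{-1/4}.
\end{equation}

\subsection{Estimates for one step}

We work on $\{n<\tau\}$. Let $\E_n$ and $\|\cdot\|_d$ denote the expectation and the $L^d$ norm given $Y_1,\dots,Y_n$. We abbreviate $\nu_r=\nu_r(G)$.

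For $0\le t\le1$, let $G(t)=(\Id-tGJ)^{-1}G$. This matrix is symmetric and satisfies $G'(t)=G(t)JG(t)$. Its singular values are at most twice those of $G$, since $\|GJ\|\le CL/N$. In particular $\|\tilde G-G\|\le CL^2/N$, and \eqref{eq:HW} yields, for fixed $d$ and $j$,
\begin{equation}\label{eq:q}
\|q_1-N^{-1}\tr G\|_d\le\frac C{\sqrt N},\qquad\|q_2-\nu_2\|_d\le\frac{CL}{\sqrt N},\qquad\|q_j\|_d\le C\nu_j .
\end{equation}
By Markov's inequality, the step is good with conditional probability $1-O(N^{-4})$.

\begin{lemma}\label{lem:step}
Let $\Delta_r=\tr G_{n+1}^r-\tr G_n^r$ and $\Delta^u=u_N^\top(G_{n+1}-G_n)u_N$. For fixed $d\ge1$ and fixed $r\ge3$,
\begin{align}
|\E_n\Delta_1|&\le C(|\varepsilon(G)|+N^{-1/3}),&\|\Delta_1\|_d&\le C,\label{eq:s1}\\
\E_n\Delta_2&\le\nu_2^2\,\E h^2+CLN^{-1/4},&\|\Delta_2\|_d&\le CL,\label{eq:s2}\\
\E_n\Delta_r&\le C(1+\nu_r),\label{eq:sr}\\
|\E_n\Delta^u|&\le CL^2N^{-5/4},&\|\Delta^u\|_d&\le CL^2/N.\label{eq:su}
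\end{align}
\end{lemma}

\begin{proof}
Let $r\ge1$. The derivative of $\tr G(t)^r$ is $r\tr JG(t)^{r+1}$. By H\"older's inequality for Schatten norms, the second derivative is at most $C\|J\|^2\tr|G|^{r+2}\le CL^2\nu_r/N$ in modulus. Moreover $\tr J\tilde G^{r+1}=\E_n[hq_{r+1}]$, by the definition of $J$. Apply Taylor's formula at $t=1$ and expand $\tr G_{n+1}^r$. This gives
\begin{equation}\label{eq:expand}
\Delta_r=r\big(\E_n[hq_{r+1}]-\hat hq_{r+1}\big)+P_r+O(L^2\nu_r/N).
\end{equation}
Here $P_r$ is a sum of at most $2^r$ terms of the form
\[
(-\hat h)^l\,q_{j_1+1}\cdots q_{j_l+1},\qquad l\ge2,\quad j_1,\dots,j_l\ge1,\quad j_1+\dots+j_l=r .
\]
In particular $P_1=0$ and $P_2=\hat h^2q_2^2$.

The conditional mean of the first term of \eqref{eq:expand} is $r\E_n[(h-\hat h)q_{r+1}]$. No independence between $w$ and $y$ is needed for this cancellation. By \eqref{eq:hhat} and \eqref{eq:q}, this mean has modulus at most
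\[
C(|\varepsilon(G)|+N^{-1/3})\,\nu_{r+1}\le CLN^{-1/4}\nu_r .
\]
The same two estimates give $\E_nP_2=\nu_2^2\,\E h^2+O(N^{-1/4})$. Since $\nu_1,\nu_2\le C$ and $\nu_3\le CL$, we obtain \eqref{eq:s1} and \eqref{eq:s2}.

Let $r\ge3$ and $1\le j\le r-1$. H\"older's inequality gives $\nu_{j+1}\le\nu_2^{1-\alpha}\nu_r^\alpha$ with $\alpha=(j-1)/(r-2)$. In each term of $P_r$ these exponents $\alpha$ add up to $(r-l)/(r-2)\le1$. Hence $\E_n|P_r|\le C(1+\nu_r)$ by \eqref{eq:q}, and \eqref{eq:sr} follows.

Finally, Taylor's formula for $u_N^\top G(t)u_N$ gives
\[
\Delta^u=\E_n[h(u_N^\top\tilde Gy)^2]-\hat h(u_N^\top\tilde Gy)^2+O(L^3/N^2).
\]
As $\|(u_N^\top\tilde Gy)^2\|_d\le CL^2/N$, estimate \eqref{eq:su} follows from \eqref{eq:hhat}.
\end{proof}

\subsection{Regularity at the stopping time and conclusion}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
We show that $G_\tau$ is regular with probability $1-O(N^{-3})$.

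\emph{The norm.} By \eqref{eq:sr} with $r=40$, each step multiplies $\E[1+\nu_{40}(G_{n\wedge\tau})]$ by at most $1+C/N$. So $\E\tr G_\tau^{40}\le CN$, and
\[
\Prob(\|G_\tau\|>L)\le CN/L^{40}=CN^{-3}.
\]

\emph{The trace.} Consider the martingale parts of $\varepsilon(G_{n\wedge\tau})$ and $\nu_2(G_{n\wedge\tau})$. Their increments have $L^d$ norm at most $CL/N$. By the inequalities of Burkholder and Doob, their maxima have $L^d$ norm at most $CLN^{-1/2}=CN^{-2/5}$, for every $d$. Outside an event of probability $O(N^{-3})$, both martingales are therefore bounded by $N^{-1/3}$. Then \eqref{eq:init} and \eqref{eq:s1} give
\[
|\varepsilon(G_n)|\le CN^{-1/3}+\frac CN\sum_{i<n}|\varepsilon(G_i)|,\qquad n\le\tau .
\]
By Gronwall's lemma, $|\varepsilon(G_\tau)|\le CN^{-1/3}\le N^{-1/4}$.

\emph{The second moment.} On the same event, \eqref{eq:init} and \eqref{eq:s2} give
\[
\nu_2(G_n)\le a+\frac{\E h^2}N\sum_{i<n}\nu_2(G_i)^2,\qquad n\le\tau,
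\]
where $a=\gamma_Nm_N^2+CN^{-3/20}$. By \eqref{eq:delta}, $a\,\E h^2\le1-\delta/2$. So $f(t)=a/(1-ta\,\E h^2)$ is finite and increasing on $[0,1]$, and it solves $f(t)=a+\E h^2\int_0^tf^2$. By induction on $n$,
\[
\nu_2(G_n)\le f(n/N)\le2a/\delta\le3\gamma_Nm_N^2/\delta .
\]

Thus, with probability $1-O(N^{-3})$, the matrix $G_\tau$ is regular, $\tau=N$, and all steps are good. On this event $G_n=A_n^{-1}$ for every $n\le N$.

We can now count the eigenvalues. Since $\|G_n\|\|J\|<1$, the matrices $A_n-tJ$ are invertible for $0\le t\le1$, so $n_+(A_n-J)=n_+(A_n)$. Adding $w_{n+1}y_{n+1}y_{n+1}^\top$ raises $n_+$ by $0$ or $1$, and multiplies the determinant by $1+w_{n+1}q_1$. It therefore raises $n_+$ exactly when this factor is negative, that is, when $1+\gamma_Nm_Nw_{n+1}<0$. Summing over $n$ gives the counting formula.

By \eqref{eq:su}, the drift of $u_N^\top(G_\tau-G_0)u_N$ is $O(N^{-1/20})$, and its martingale part has $L^d$ norm $O(N^{-3/10})$ for every $d$. So this quantity is $O(N^{-1/20})$ with probability $1-O(N^{-3})$. Both almost sure statements follow from the Borel--Cantelli lemma.
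\end{proof}

\end{document}
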